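\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\notbf}{\noindent\textbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}
\title{Hyper-parameter Tuning of DP-SGD Is Free\\ for All but a Few Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study who pays for the hyper-parameter tuning of DP-SGD. Existing analyses charge every record for selecting the best run, and for the worst record a substantial charge is unavoidable. Audits on natural data, however, find no extra leakage. Can tuning harm everybody at once?

We prove that for DP-SGD with Poisson sampling and enough records it cannot. On every dataset, for every loss and score function, and against the usual adversary who knows all other records, the harm is limited by a total budget that depends neither on the number of records nor on the model dimension. For grid search over $k$ runs of $T$ epochs, the budget is linear in $T$ and subpolynomial in $k$. In the high-privacy regime it is $\Theta(T\log k)$, with a matching lower bound. In the Gaussian limit, almost every record keeps exactly the $\mu$-GDP guarantee of a single run.

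The number of runs need not be random. With a budget nearly linear in $k$, the result extends to arbitrary adaptive tuners, even ones that evaluate models on raw samples of the training data. It fails for full-batch training with the same $\mu$, so no analysis based only on the base algorithm's trade-off function can obtain it.
\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{dmns} is usually enforced in deep learning by DP-SGD \cite{abadi}. The privacy of one training run is well understood. A released model, however, is typically the best of many runs, and published privacy parameters often account for only one of them.

Liu and Talwar \cite{lt} showed that the best of a \emph{random} number of runs costs only a constant factor more than one run. Papernot and Steinke \cite{ps} extended this to R\'enyi DP, and Koskela, Redberg and Wang \cite{krw} to privacy profiles. Xiang, Wang, Wang and Wang \cite{xiang} gave a bound in the $f$-DP framework. If the number of runs has generating function with derivative $\omega$, their bound has the form
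\begin{equation}\label{eq:prior}
\delta_{\mathcal H}(\eps+\log M)\le \omega(1)\,\delta_B(\eps).
\end{equation}
Here $\delta_B$ and $\delta_{\mathcal H}$ are the privacy profiles of one run and of the tuner, and $\omega(1)$ is the expected number of runs. The term $\log M$ is large: it is $3.3$ in their example with a $1$-GDP base algorithm and $100$ expected runs.

\notbf{Motivations.} Xiang et al.\ ask whether tuning really consumes much more privacy than one run, and whether it is safe to account for a single run only. Their audits point in two directions. With natural data and an honest score, the measured leakage stays below the single-run bound. With an otherwise empty dataset and a score aimed at the target, it exceeds that bound. Pradhan et al.\ \cite{pradhan} likewise find no significant increase in membership inference risk from tuning on the training data.

A sharper worst-case bound cannot reconcile these findings, since the bad instances are real. But in the audit that succeeds, the score works against one record. This suggests a different question: \emph{how many records can one tuning procedure harm?}

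\notbf{This work.} We answer this question for DP-SGD with Poisson sampling, without modifying the algorithm and without any assumption on the data, the loss or the score.

\notbf{1) Selection has a total budget (Section \ref{sec:main}).} For all but $r$ records, the term $\log M$ in \eqref{eq:prior} can be replaced by an arbitrarily small $\gamma$, and this holds for deterministic grid search too. The number $r$ is linear in the number of epochs and independent of the dataset size $n$. When individual steps leak little, the factor in front of $\delta_B$ disappears as well, at the price of errors that sum to $r$ over the whole dataset. This second result also covers adaptive tuners such as Bayesian optimization.

\notbf{2) An influence inequality for DP-SGD (Section \ref{sec:why}).} The squared leave-one-out influences on any bounded statistic of a run sum to $O(T)$, where $T$ is the number of epochs and the privacy level is fixed. The known bound from sampling alone \cite{sbw} is exponential in $T$.

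\notbf{3) Tightness (Section \ref{sec:tight}).} Order $T\log k$ records can indeed be harmed. Without sampling, or with a tuner that inspects all transcripts jointly, every record can be harmed.

\section{Background}
\subsection{Differential Privacy}
Let $X=(x_1,\dots,x_n)$ be a dataset and let $X^{-i}$ be $X$ without $x_i$. A superscript $-i$ always refers to running on $X^{-i}$. Logarithms are natural.

\begin{definition}[Per-record privacy profile \cite{wang}]
Let $W$ and $W^{-i}$ be the output laws of a mechanism on $X$ and $X^{-i}$. Then $\delta_i(\eps)$ is the least $\delta$ such that, for all events $S$,
\[
W(S)\le e^\eps W^{-i}(S)+\delta,\quad W^{-i}(S)\le e^\eps W(S)+\delta .
\]
\end{definition}

The adversary here is the standard one, who knows $x_i$ and every other record. A mechanism is $(\eps,\delta)$-DP exactly when $\delta_i(\eps)\le\delta$ for all $X$ and $i$. It is $\mu$-GDP \cite{drs} when this holds for all $\eps\ge0$ with
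\[
\delta=\delta_\mu(\eps):=\Phi\big(-\tfrac\eps\mu+\tfrac\mu2\big)-e^\eps\,\Phi\big(-\tfrac\eps\mu-\tfrac\mu2\big).
\]

\notbf{DP-SGD.} A \emph{candidate} has $N$ steps, sampling rate $\tau\le1/2$ and noise multiplier $\sigma$. It draws a data-independent seed $y_0$ and then outputs, for $t=1,\dots,N$,
\[
y_t=\sum_i b_{i,t}\,v_t(x_i,y_{<t})+\mathcal N(0,\sigma^2I).
\]
The bits $b_{i,t}$ are independent $\mathrm{Bernoulli}(\tau)$ variables, and the clipped gradients $v_t$ are arbitrary functions with $\|v_t\|_2\le1$. The \emph{transcript} $y=(y_0,\dots,y_N)$ determines all checkpoints, for any optimizer.

\notbf{The single-run accountant.} Draw $u$ from the mixture $(1-\tau)\mathcal N(0,\sigma^2)+\tau\mathcal N(1,\sigma^2)$, and set
\[
R^*=\big(1-\tau+\tau e^{(2u-1)/(2\sigma^2)}\big)^{-1}.
\]
Let $\Lambda^*$ be the product of $N$ independent copies of $R^*$. The tight accountant \cite{zdw} and the R\'enyi parameter \cite{mironov} that we use are
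\begin{align*}
\delta_B(\eps)&=\max\{\E(1-e^\eps\Lambda^*)_+,\ \E(\Lambda^*-e^\eps)_+\},\\
\eps_q&=\tfrac1{q-1}\log\E(\Lambda^*)^q .
\end{align*}
The number of epochs is $T=\tau N$. For a family $\Omega$ of candidates, $\delta_B$, $\eps_q$ and $T$ denote suprema over $\Omega$. We also write
\begin{equation}\label{eq:mu}
\mu^2=N\tau^2(e^{1/\sigma^2}-1).
\end{equation}
If $N\to\infty$ with $\sigma$ and $\mu$ fixed, then $\delta_B\to\delta_\mu$ uniformly on $\eps\ge0$, by the central limit theorem of Bu et al.\ \cite{bdls}.

\subsection{Private Hyper-parameter Tuning}
\notbf{Related work on tuning.} Besides \cite{lt,ps,krw,xiang}, there are results on high-confidence selection \cite{cohen}, its computational cost \cite{talwar}, ex-post guarantees \cite{ghazi}, tuning on a data subset \cite{kk}, and adaptive search with a restricted sampling distribution \cite{hypo}. All of them give one bound for all records. For pure DP, a factor of two is necessary for black-box selection, and the best of exactly $k$ runs can cost a factor of $k$ \cite{lt}.

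\notbf{Related work on individual records.} Thudi et al.\ \cite{thudi} give per-instance bounds for one run of DP-SGD. Those bounds are evaluated on the dataset at hand, whereas ours hold a priori on every dataset. Information-theoretic arguments \cite{sz} and one-run audits \cite{snj} control average leakage when the adversary is uncertain about the membership of many records. Our adversary has no such uncertainty.

The closest mathematical precedent is due to Soloff, Barber and Willett \cite{sbw}. They show that sampling each record with probability $p$ bounds the sum of squared leave-one-out influences by $O(p/(1-p))$. Applied to the union of the batches of a run, this gives $O((1-\tau)^{-N})$, which is exponential in $T$. Our proof also borrows the entropy argument for Chang's level-one inequality \cite{imr}.

\notbf{Focus of this paper.} We bound the vector $(\delta_1,\dots,\delta_n)$ on an arbitrary dataset. We do not improve its largest entry, so our results complement worst-case DP and do not replace it.

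\section{Tuning Protocols}\label{sec:protocols}
\notbf{Grid search.} Run $k$ fixed candidates independently. Give each run a real score that is an arbitrary randomized function of its transcript. Release the index $J$ of the highest score, together with that score and the whole transcript of run $J$.

The score may use a held-out validation set without noise; our guarantees concern the training records. Ties are broken by independent uniform variables, so we may assume that each score has a continuous distribution function.

\notbf{Adaptive search.} In each round $j=1,\dots,k$:
\begin{enumerate}
\item Choose a candidate from $\Omega$ using the earlier reports $z_1,\dots,z_{j-1}$, and run it.
\item Draw a fresh \emph{evaluation batch} that contains each record of $X$ independently with probability $1/2$.
\item Compute a report $z_j\in\{1,\dots,m\}$. It may be any randomized function of the earlier reports, the new transcript and the raw records in the evaluation batch.
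\end{enumerate}
Finally, choose $J$ from the reports. Release all reports, $J$, and the transcript of run $J$. For example, $z_j$ can be an accuracy rounded to a few digits, and the tuner can be Bayesian optimization or a person reading a log. No noise is added to the reports.

\section{Theoretical Results}
\subsection{Our Contribution: A Budget for Selection}\label{sec:main}
Fix a slack $\gamma\in(0,1]$, a failure probability $\beta\in(0,1/e]$ and an order $q\ge4$. With $m=1$ for grid search, put
\[
\kappa=2km/\beta,\qquad L=\log\kappa,\qquad \Gamma=e^{2\eps_q}\kappa^{2/q}.
\]
The factor $\Gamma$ is subpolynomial in $\kappa$ for a suitable $q$. Indeed, Appendix \ref{app:prelim} shows that if $q=\max\{4,\sqrt L/\mu\}$ satisfies $q\tau\le1/2$, then
\begin{equation}\label{eq:Gamma}
\Gamma\le\exp(8\mu^2+4\mu\sqrt L).
\end{equation}
For a sufficiently large absolute constant $C$, define the budgets
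\begin{align*}
r_{\rm grid}&=C\,\Gamma\,(T+L)\,L\,\log^3(1/\beta)/\gamma^3,\\
r_{\rm ad}&=C\,k\,\Gamma^2(T+L)\,L/\gamma^2 .
\end{align*}
Neither depends on $n$, on the dimension or on the data.

\begin{theorem}[All but a few records, proof in Appendix \ref{app:thm1}]\label{thm:few}
For grid search on any dataset, all but at most $r_{\rm grid}$ records satisfy
\[
\delta_i(\eps+\gamma)\le k\,\delta_B(\eps)+2\beta\qquad\text{for all }\eps\ge0 .
\]
\end{theorem}

We may take $\beta$ much smaller than $1/n$. For instance, if $\mu$ is fixed, \eqref{eq:Gamma} applies, and $k/\beta$ is polynomial in $n$, then $r_{\rm grid}=(T+1)\,n^{o(1)}/\gamma^3$. The next corollary is the direct counterpart of \eqref{eq:prior}.

\begin{corollary}[Random stopping, proof in Appendix \ref{app:thm1}]\label{cor:random}
Let all candidates share $(N,\tau,\sigma)$. Run a random number $K\ge1$ of uniformly drawn candidates and release the best, as in \cite{lt,ps,xiang}. Fix $k\ge2$, and let $r$ be $r_{\rm grid}$ for $2k$ runs and failure probability $\beta^2$. On any dataset, all but $O(r\log k)$ records satisfy, for all $\eps\ge0$,
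\[
\delta_i(\eps+\gamma)\le \E[K]\,\delta_B(\eps)+8\beta+\Pr[K>k].
\]
\end{corollary}

To remove the factor $k$ as well, we need each single step to leak little. This holds for long runs.

\begin{definition}[Small steps]\label{def:small}
A candidate has small steps if some $a>0$ satisfies
\begin{gather*}
\Pr[\,|R^*-1|>a/2\,]\le a\beta\gamma/(N\kappa),\\
32\,a\,L^{3/4}\max\{N,L\}^{1/4}\le\gamma .
\end{gather*}
\end{definition}

\begin{theorem}[Single-run guarantee, proof in Appendix \ref{app:thm2}]\label{thm:main}
Suppose all candidates have small steps. For grid search or adaptive search on any dataset, there are $\eta_1,\dots,\eta_n\ge0$ such that, for every $i$ and all $\eps\ge0$,
\[
\delta_i(\eps+2\gamma)\le e^{2\gamma}\delta_B(\eps)+70\,\Gamma\beta+\eta_i .
\]
Their sum $\sum_i\eta_i$ is at most $r_{\rm grid}$ for grid search and at most $r_{\rm ad}$ for adaptive search.
\end{theorem}

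The bound is preserved under mixing. It therefore also covers randomized tuners and random search with at most $k$ runs. In the Gaussian limit, all the error terms vanish.

\begin{corollary}[Gaussian limit, proof in Appendix \ref{app:thm2}]\label{cor:gdp}
Fix $\sigma,\mu,c,c'>0$. Let $N\to\infty$, let all candidates share $(N,\tau,\sigma)$ subject to \eqref{eq:mu}, and let $km\le N^{c'}$. Suppose the expected batch size $\tau n$ is at least $N^c$ for grid search, or at least $kN^c$ for adaptive search. Then a $1-o(1)$ fraction of the records satisfy
\[
\delta_i(\eps)\le\delta_\mu(\eps)+o(1)\qquad\text{for all }\eps\ge0,
\]
uniformly over datasets, gradients, scores and tuners.
\end{corollary}

\subsection{Intuitive Explanation of the Results}\label{sec:why}
As in \cite{lt,ps,xiang}, the likelihood ratio of the tuner factors as
\begin{equation}\label{eq:factor}
dW^{-i}/dW=\rho_i\,\Lambda_i .
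\end{equation}
Here $\Lambda_i$ is the likelihood ratio of the winning transcript, computed as if it were the only run. The factor $\rho_i$ records how $x_i$ affects the competition. Selection leaks in two ways: $\rho_i$ can be far from $1$, and the winner can have an unusual $\Lambda_i$.

\notbf{The competition depends on few records.} Conditioning a run on an event of probability $1/\kappa$ adds at most $\log\kappa$ nats of relative entropy. The sampling bits are independent, so all records must share these nats. This leads to the following inequality.

\begin{theorem}[Influence inequality, proof in Appendix \ref{app:infl}]\label{thm:infl}
Let $\psi\ge0$ be a function of the transcript of one run and of a fresh evaluation batch. Suppose $0<\sup\psi\le\lambda\,\E\psi$ for some $\lambda\ge e$. Then for every dataset and every $q\ge4$,
\[
\sum_{i=1}^n\Big(\frac{\E^{-i}\psi}{\E\psi}-1\Big)^2\le A(\lambda),
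\]
where $A(\lambda)=60\,(T+\log\lambda)(\log\lambda)\,e^{2\eps_q}\lambda^{2/q}$.
\end{theorem}

Sampling alone would require a record to be missed in all steps at once, which has probability about $e^{-T}$. We instead remove the record one step at a time. Sampling accounts for the current step, and the privacy of DP-SGD accounts for the earlier ones.

\notbf{The winner is typical for most records.} Girsanov's theorem says that a change of measure alters the drift of a diffusion but not its quadratic variation. We prove a discrete version for the privacy loss. Under selection, $\log\Lambda_i$ is a loss obeying the single-run accountant, plus a drift, plus a small error. By Bayes' rule, the drift equals, up to normalization, the bias that selection induces in the number of times $x_i$ is sampled. The same $\log\kappa$ nats limit how many records can have a large bias.

\subsection{Significance Statement}
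\notbf{Audits with natural targets cannot show much more than one run.} Suppose the records are exchangeable, for example i.i.d. By symmetry, Theorem \ref{thm:main} bounds the expected profile of any given record, with $\eta_i$ replaced by $r/n$, where $r$ is the relevant budget. This covers an auditor who knows the entire dataset and sees the winning transcript. To exhibit a clear cost of tuning when $n\gg r$, an audit must single out its target.

\notbf{What is not claimed.} The exceptional records depend on the data and the score, and a planted canary can be one of them. Their identity is itself sensitive. Our constants are large, so the theorems describe how leakage scales and are not yet a numerical accountant. Finally, the real-data audits in \cite{xiang} use full batches, so our theorems do not apply to those particular experiments.

\section{Tightness}\label{sec:tight}
\subsection{Lower Bounds}
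\begin{theorem}[Proof in Appendix \ref{app:lower}]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item Let $\sigma=1$ and $\mu=7/\sqrt{\log k}$. For all large $k$, and then all large $N$, there is a grid search on $n=\lfloor T\log k/100\rfloor$ records with $k\delta_B(10)\le1/100$ and $\delta_i(11)\ge1/3$ for every $i$.
\item With the same $\mu$ and large $k$, there is for every $n$ a grid search over full-batch, exactly $\mu$-GDP runs with $\delta_i(11)\ge1/3$ for every $i$.
\item Fix $\sigma$, $\mu$ and $\eps$, and let $T\ge1$. If $J$ may depend on all transcripts jointly, then $k=O(\log n)$ runs suffice for $J$ alone to give $\delta_i(\eps)\ge1/2$ for every $i$.
\end{enumerate}
\end{theorem}

In the setting of part 1, with $\beta$ and $\gamma$ fixed, \eqref{eq:Gamma} gives $\Gamma=O(1)$, and so $r_{\rm grid}=O(T\log k)$. Thus the budget in Theorems \ref{thm:few} and \ref{thm:main} is optimal up to a constant factor in this regime. Padding with zero-gradient records gives the same lower bound for any larger $n$.

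Part 2 separates DP-SGD from a black box. Sampled and full-batch training can have the same limiting trade-off function. Yet selection harms $O(T\log k)$ records in the first case and can harm all $n$ in the second. Part 3 shows why it matters that the tuner sees each run through a score or a short report.

\subsection{Lessons Learned and Open Problems}
Sampling does more for privacy than amplify each step: it also limits how many records selection can target. Three questions remain. 1) Does Theorem \ref{thm:main} hold without small steps? 2) Does it hold for shuffled batches? 3) Can the exceptional records be neutralized privately and efficiently, giving worst-case DP at nearly the cost of one run?

\section{Conclusion}
We asked how many records hyper-parameter tuning of DP-SGD can harm. The answer is a budget proportional to the number of epochs and independent of the size of the dataset. For long runs on large datasets, single-run accounting is therefore nearly correct for almost every record, although it can be badly wrong for a few.

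\section{Ethics Considerations}
This work is theoretical and uses no personal data. A guarantee for most records should not be reported as differential privacy, because the remaining records may be those that most need protection.

\appendix

\subsection{Likelihood Ratios}\label{app:prelim}
Fix $X$ and a candidate. Let $P$ be the law of the run, and let $P_t$ be the conditional law of $y_t$ given $y_{<t}$. Removing $x_i$ affects step $t$ in the same way as conditioning on $b_{i,t}=0$. With $\pi_{i,t}=P(b_{i,t}=1\mid y_{\le t})$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
R_{i,t}:=\frac{dP_t^{-i}}{dP_t}=\frac{1-\pi_{i,t}}{1-\tau}\in[0,2].
\end{equation}
The products $\Lambda_{i,t}=\prod_{s=1}^tR_{i,s}$ form a $P$-martingale, and $\Lambda_i:=\Lambda_{i,N}=dP^{-i}/dP$.

Write $U\preceq V$ if $\E\varphi(U)\le\E\varphi(V)$ for all convex $\varphi$. For every history,
\begin{equation}\label{eq:cx}
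R_{i,t}\preceq R^*\quad\text{under }P_t .
\end{equation}
This is the usual domination argument \cite{zdw}. If the other records' bits are revealed and their gradients subtracted, the step becomes a post-processing of the one-dimensional pair that defines $R^*$. Post-processing replaces a likelihood ratio by a conditional expectation, so Jensen's inequality gives \eqref{eq:cx}.

More generally, let $R'_1,\dots,R'_N\ge0$ be adapted to any filtration, with $R'_t\preceq R^*$ conditionally on the past. Then
\begin{equation}\label{eq:prod}
R'_1\cdots R'_N\preceq\Lambda^* .
\end{equation}
To see this, replace the factors by independent copies of $R^*$ one at a time, starting from the last. In particular, $\Lambda_i\preceq\Lambda^*$, and therefore
\begin{equation}\label{eq:tail}
\E_P[\Lambda_i;\Lambda_i>\Gamma]\le e^{(q-1)\eps_q}\,\Gamma^{1-q}\le1/\kappa .
\end{equation}

\emph{Proof of \eqref{eq:Gamma}.} We have $\E R^*=1$ and $R^*\le1/(1-\tau)$. Integrating against $\mathcal N(0,\sigma^2)$ gives $\E(R^*-1)^2\le\tau^2(e^{1/\sigma^2}-1)/(1-\tau)$. Taylor's theorem then yields
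\[
\E(R^*)^q\le1+\tfrac12q(q-1)(1-\tau)^{1-q}\mu^2/N .
\]
So $\eps_q\le q\mu^2$ when $q\tau\le1/2$. Hence $\Gamma\le\exp(2q\mu^2+2L/q)$, and the stated choice of $q$ gives \eqref{eq:Gamma}.

\subsection{Proof of Theorem \ref{thm:infl}}\label{app:infl}
We treat the evaluation batch, when present, as a step $N+1$ that outputs its own sampling bits. Write $\tau_t$ for the rate of step $t$. Then \eqref{eq:bayes} holds for this step too, with $\tau_{N+1}=1/2$.

A \emph{$\lambda$-tilt} is a law $Q$ whose density with respect to $P$ is a function of the outputs and is at most $\lambda$. We use the same density to define $Q$ jointly on the outputs and all sampling bits. Put
\begin{align*}
h_t&=\E_P[dQ/dP\mid y_{\le t}],& g_t&=h_t/h_{t-1},\\
\bar b_{i,t}&=Q(b_{i,t}=1\mid y_{<t}),& d_{i,t}&=\E_Q[R_{i,t}-1\mid y_{<t}].
\end{align*}
Let $\kl$ be the binary relative entropy. Its second derivative in the first argument $u$ is at least $1/u$, so
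\begin{equation}\label{eq:kl}
\kl(u\|\tau)\ge\frac{(u-\tau)^2}{2\max\{u,\tau\}} .
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $Q$ be a $\lambda$-tilt, and let $K_i=\sum_t\E_Q\kl(\bar b_{i,t}\|\tau_t)$. Then
\[
d_{i,t}=\frac{\tau_t-\bar b_{i,t}}{1-\tau_t}\qquad\text{and}\qquad\sum_iK_i\le\log\lambda .
\]
\end{lemma}

\begin{proof}
Let $b_t=(b_{i,t})_i$. Under $P$, the later outputs are independent of $b_t$ given $y_{\le t}$. So, given $y_{<t}$, the $Q$-law of $(b_t,y_t)$ has density $g_t$ with respect to its $P$-law. Since $g_t$ depends only on $y_{\le t}$, we get $\bar b_{i,t}=\E_Q[\pi_{i,t}\mid y_{<t}]$. The first claim now follows from \eqref{eq:bayes}.

The relative entropy between these two conditional laws is $\E_Q[\log g_t\mid y_{<t}]$. It is at least the relative entropy between their $b_t$-marginals. The $P$-marginal is a product measure, so the latter is at least $\sum_i\kl(\bar b_{i,t}\|\tau_t)$. Summing over $t$,
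\[
\sum_iK_i\le\E_Q\log(dQ/dP)-\E_Q\log h_0\le\log\lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infl}]
Let $Q$ be the $\lambda$-tilt with density $\psi/\E\psi$, and let $\Delta_i=\E^{-i}\psi/\E\psi-1$. Telescoping gives
\[
\Delta_i=\E_Q\Lambda_{i,N+1}-1=\sum_{t=1}^{N+1}\E_Q[\Lambda_{i,t-1}\,d_{i,t}].
\]
By Lemma \ref{lem:entropy} and \eqref{eq:kl}, $d_{i,t}^2\le8(\bar b_{i,t}+\tau_t)\kl(\bar b_{i,t}\|\tau_t)$. The Cauchy--Schwarz inequality then gives
\begin{align*}
\Delta_i^2&\le8K_i\sum_t\E_Q[\Lambda_{i,t-1}^2(b_{i,t}+\tau_t)]\\
&\le8K_i\,\|\bar\Lambda_i\|_{L^4(Q)}^2\,\|n_i+T'\|_{L^2(Q)} .
\end{align*}
Here $\bar\Lambda_i=\max_{t\le N}\Lambda_{i,t}$, $n_i=\sum_tb_{i,t}$ and $T'=\sum_t\tau_t\le T+1/2$. The noiseless evaluation step does not enter $\bar\Lambda_i$.

Since $Q\le\lambda P$ and $q\ge4$, Doob's inequality gives
\[
\|\bar\Lambda_i\|_{L^4(Q)}\le\lambda^{1/q}\|\bar\Lambda_i\|_{L^q(P)}\le\tfrac43\lambda^{1/q}e^{\eps_q}.
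\]
Next, $\E_Pe^{n_i}\le e^{2T'}$, so $Q(n_i>2T'+\log\lambda+s)\le e^{-s}$ for all $s\ge0$. Hence
\[
\|n_i+T'\|_{L^2(Q)}\le3T'+\log\lambda+\sqrt2\le4(T+\log\lambda).
\]
Finally, sum over $i$, apply Lemma \ref{lem:entropy}, and note that $8\cdot\frac{16}9\cdot4<60$.
\end{proof}

\subsection{The Competition Factor}\label{app:rho}
From now on, $A=A(\kappa)=60\,\Gamma(T+L)L$. For either protocol, define the bad event
\[
B_i=\{|\log\rho_i|>\gamma\}.
\]

\notbf{Grid search.} Let $F_j$ be the distribution function of the score of run $j$. The output $(j,y,s)$ has density $\prod_{l\ne j}F_l(s)$ with respect to the law of $(y,s)$ in run $j$. So \eqref{eq:factor} holds with
\[
\rho_i(j,s)=\prod_{l\ne j}F_l^{-i}(s)/F_l(s).
\]

\begin{lemma}\label{lem:grid}
Let $h=\log(1/\beta)$. There is a set $I$ of at most $768Ah^3/\gamma^3$ records such that every $i\notin I$ satisfies the following.
\begin{enumerate}
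\item $|\log\rho_i(j,s)|\le\gamma$ whenever $\prod_lF_l(s)\ge\beta$.
\item $W(B_i)\le2\beta$ and $W^{-i}(B_i)\le2\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $H_l(s)=-\log F_l(s)$, $H=\sum_lH_l$ and $u_{l,i}(s)=F_l^{-i}(s)/F_l(s)-1$. Norms are Euclidean norms over $i$. If $H(s)\le h$, we claim that
\begin{equation}\label{eq:u}
\|u_{l,\cdot}(s)\|\le2\sqrt A\,\big(H_l(s)+1/k\big).
\end{equation}

Suppose first that $F_l(s)<1/2$. Apply Theorem \ref{thm:infl} to $\psi=\Pr[\text{score}\le s\mid y]$, whose mean is at least $\beta$. It gives $\|u_{l,\cdot}\|\le\sqrt A\le2\sqrt A\,H_l$.

If instead $F_l(s)\ge1/2$, apply it to $\psi=\Pr[\text{score}>s\mid y]+1/k$, for which $\sup\psi\le(k+1)\E\psi$. It gives
\[
\|(F_l^{-i}(s)-F_l(s))_i\|\le\sqrt A\,(1-F_l(s)+1/k).
\]
Dividing by $F_l(s)$ and using $1-F_l\le H_l$ proves \eqref{eq:u}.

By the triangle inequality, the vector $(\sum_l|u_{l,i}(s)|)_i$ has norm at most $2\sqrt A(h+1)\le4\sqrt A\,h$. So at most $256Ah^2/\gamma^2$ of its entries exceed $\gamma/4$.

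Let $G=\lceil2h/\gamma\rceil\le3h/\gamma$. By continuity, choose $s_0<\dots<s_G=\infty$ with $H(s_p)=h(1-p/G)$, taking $s_0$ as small as possible. Let $I$ contain every record whose entry exceeds $\gamma/4$ at some $s_p$ with $p<G$. At $s_G$ all entries vanish, and $I$ has the stated size.

For $i\notin I$ we have $\sum_l|\log(1+u_{l,i}(s_p))|\le\gamma/2$ for every $p$. If $s\in[s_p,s_{p+1}]$, monotonicity gives
\[
\rho_i(j,s)\le\prod_{l\ne j}\frac{F_l^{-i}(s_{p+1})}{F_l(s_p)}\le e^{\gamma/2+H(s_p)-H(s_{p+1})}\le e^\gamma .
\]
The bound $\rho_i\ge e^{-\gamma}$ is symmetric, which proves the first claim. For the second, $B_i$ requires all $k$ scores to be below $s_0$. This has probability $\beta$ on $X$ and at most $e^{\gamma/2}\beta\le2\beta$ on $X^{-i}$.
\end{proof}

\notbf{Adaptive search.} We may fix the tuner's own coins, by the remark after Theorem \ref{thm:main}. Write $y^{(j)}$ for the transcript of round $j$, and define
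\begin{align*}
1+u_{j,i}&=\frac{\Pr^{-i}[z_j\mid z_{<j}]}{\Pr[z_j\mid z_{<j}]},\\
1+u'_{j,i}&=\frac{\Pr^{-i}[z_j\mid z_{<j},y^{(j)}]}{\Pr[z_j\mid z_{<j},y^{(j)}]}\le2 .
\end{align*}
Then \eqref{eq:factor} holds with $\rho_i=(1+u'_{J,i})\prod_{j\ne J}(1+u_{j,i})$.

\begin{lemma}\label{lem:adaptive}
There are $\zeta_i\ge0$ with $\sum_i\zeta_i\le500\,k\Gamma A/\gamma^2$ such that $W(B_i)$ and $W^{-i}(B_i)$ are both at most $2\beta+\zeta_i$.
\end{lemma}

\begin{proof}
Fix $z_{<j}$. A report value of probability $p$ contributes at most $p\,A(\max\{\kappa,1/p\})$ to $\sum_i\E[u_{j,i}^2\mid z_{<j}]$, by Theorem \ref{thm:infl}. If $p=1/(\kappa w)$ with $w\ge1$, this is at most
\[
(A/\kappa)(1+\log w)^2w^{-1/2}\le4A/\kappa .
\]
There are $m\le\kappa$ values, so the total is at most $5A$. The same bound holds for $u'_{j,i}$ given $z_{<j}$ and $y^{(j)}$, by Theorem \ref{thm:infl} with no training steps. Thus $S_i=\E\sum_ju_{j,i}^2$ and $S'_i=\E\sum_j(u'_{j,i})^2$ satisfy $\sum_iS_i\le5kA$ and $\sum_iS'_i\le5kA$.

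Fix $i$ and omit it from the notation. On $X$, the $u_j$ are martingale differences. Let $\nu$ be the first $j$ for which
\[
\Big|\sum_{l\le j}u_l\Big|>\gamma/4\quad\text{or}\quad\sum_{l\le j}u_l^2>\gamma^2/16,
\]
with $\nu=\infty$ if there is none. If $\nu=\infty$ and $|u'_J|\le\gamma/4$, then $|\log\rho|\le3\gamma/4+\gamma^2/8\le\gamma$. Here we used $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$.

On $X$, the inequalities of Kolmogorov and Markov give $\Pr[\nu\le k]\le32S/\gamma^2$ and $\Pr[|u'_J|>\gamma/4]\le16S'/\gamma^2$.

On $X^{-i}$, we change measure. For $j\le\nu$ we have $\prod_{l<j}(1+u_l)\le e^{1/4}$. So, by Cauchy--Schwarz,
\[
\Pr{}^{-i}[\nu\le k]\le e^{1/4}\,\E[1+|u_\nu|;\nu\le k]\le50S/\gamma^2 .
\]
The event $\{\nu\ge j,\ |u'_j|>\gamma/4\}$ depends only on $(z_{\le j},y^{(j)})$. On this event, the likelihood ratio of those variables is at most $2e^{1/4}\Lambda_i(y^{(j)})\le3\Lambda_i(y^{(j)})$. By \eqref{eq:tail}, its probability on $X^{-i}$ is at most
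\[
48\,\Gamma\,\E(u'_j)^2/\gamma^2+3/\kappa .
\]
Sum over $j$ and use $3k/\kappa\le2\beta$. The lemma follows with $\zeta_i=(50S_i+48\Gamma S'_i)/\gamma^2$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:few} and Corollary \ref{cor:random}}\label{app:thm1}
By \eqref{eq:factor}, $\delta_i(\eps)$ is the larger of
\begin{align*}
D_i^+(\eps)&=\E_W(1-e^\eps\rho_i\Lambda_i)_+,\\
D_i^-(\eps)&=\E_W(\rho_i\Lambda_i-e^\eps)_+ .
\end{align*}

\begin{proof}[Proof of Theorem \ref{thm:few}]
Let $i\notin I$, with $I$ from Lemma \ref{lem:grid}. Outside $B_i$ we have $e^{-\gamma}\le\rho_i\le e^\gamma$, so
\begin{align*}
D_i^+(\eps+\gamma)&\le W(B_i)+\E_W(1-e^\eps\Lambda_i)_+,\\
D_i^-(\eps+\gamma)&\le W^{-i}(B_i)+\E_W[\rho_i(\Lambda_i-e^\eps)_+].
\end{align*}
On $\{J=j\}$, the measures $W$ and $\rho_iW$ have densities $\prod_{l\ne j}F_l(s)$ and $\prod_{l\ne j}F_l^{-i}(s)$ with respect to the law of run $j$ on $X$. Both densities are at most $1$. Since $\Lambda_i\preceq\Lambda^*$ in each run, both expectations are at most $k\delta_B(\eps)$.
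\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
Include the random choice of candidate in the seed $y_0$. All runs then have the same score distribution $F$. Apply Lemma \ref{lem:grid} with failure probability $\beta^2$ to each power of two $k'\in[2,2k]$, and discard all the resulting sets $I$.

Condition on $K$. The case $K=1$ is immediate, so let $2\le K\le k$, and choose $k'$ with $k'/2<K\le k'$. If $F(s)^K\ge\beta$, then $F(s)^{k'}\ge\beta^2$. For every remaining record, this implies
\[
(k'-1)\,\big|\log\big(F^{-i}(s)/F(s)\big)\big|\le\gamma,
\]
and hence $|\log\rho_i|\le\gamma$. The winning score falls below this range with probability $\beta$ on $X$, and with probability at most $e^{\gamma K/(k'-1)}\beta\le8\beta$ on $X^{-i}$. The previous proof now gives the bound $K\delta_B(\eps)+8\beta$. Average over $K$, using the trivial bound $1$ when $K>k$.
\end{proof}

\subsection{The Winning Run}\label{app:coupling}
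\begin{lemma}\label{lem:coupling}
Let a candidate have small steps, and let $Q$ be a $\kappa$-tilt of its transcript. For each $i$, one can couple $y\sim Q$ with a variable $\Lambda'_i\preceq\Lambda^*$ so that
\[
\Pr[\,|\log\Lambda_i(y)-\log\Lambda'_i|>\gamma\,]\le22\beta+\theta_i,
\]
where $\sum_i\theta_i\le128(T+1)L/\gamma^2$.
\end{lemma}

\begin{proof}
Let $Q_t=g_tP_t$ be the conditional law of $y_t$ under $Q$, and let $\alpha_t$ be the total variation distance between $Q_t$ and $P_t$. At step $t$, draw $(y_t,y'_t)$ from a maximal coupling of $Q_t$ and $P_t$. Both laws are conditioned on $y_{<t}$; the draws $y'_t$ never affect later steps. Write $\E_t$ for the expectation given all earlier draws.

Fix $i$. Let $R_t$ and $R'_t$ be the values of $R_{i,t}$ at $(y_{<t},y_t)$ and at $(y_{<t},y'_t)$. By \eqref{eq:cx} and \eqref{eq:prod}, the product $\Lambda'_i=\prod_tR'_t$ satisfies $\Lambda'_i\preceq\Lambda^*$. We compare it with $\Lambda_i=\prod_tR_t$ in five steps.

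\emph{Step 1: the two draws rarely differ.} Let $c_t=\E_{P_t}\sqrt{g_t}$. The standard Hellinger bound gives $\alpha_t^2\le1-c_t^2\le-2\log c_t$. Also $\E_tg_t^{-1/2}=c_t$ and $\E_Qh_0^{-1/2}\le1$. Therefore
\[
\E_Q\Big[h_N^{-1/2}\exp\Big(\tfrac12\sum_t\alpha_t^2\Big)\Big]\le1 .
\]
Since $h_N\le\kappa$, we get $\sum_t\alpha_t^2\le3L$ except with probability $1/\kappa\le\beta$. In that case, $\sum_t\alpha_t\le\Theta:=\sqrt{3NL}$.

\emph{Step 2: truncation.} Take $a$ from Definition \ref{def:small}, and note that $a\le1/32$. By \eqref{eq:cx} and $|R^*-1|\le1$,
\[
P_t(|R_{i,t}-1|>a)\le\frac2a\,\E\big(|R^*-1|-\tfrac a2\big)_+\le\frac{2\beta\gamma}{N\kappa}.
\]
Let $e_t$ be the sum of the $Q_t$- and $P_t$-probabilities of this event. As $Q\le\kappa P$, we have $\E\sum_te_t\le4\beta\gamma$. So, except with probability $4\beta$, all $R_t$ and $R'_t$ lie in $[1-a,1+a]$. Except with probability $16\beta$, we have $\sum_te_t\le\gamma/4$.

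Let $\bar R_t$ and $\bar R'_t$ be the values clipped to this interval, and put $\phi_t=\log\bar R_t-\log\bar R'_t$. Then $|\phi_t|\le3a\,\mathbf 1\{y_t\ne y'_t\}$. Clipping changes a value by at most $1$, and $0\le u-\log(1+u)\le a^2$ for $|u|\le a$. Since $\E_tR_t=1+d_{i,t}$ and $\E_tR'_t=1$, it follows that
\begin{equation}\label{eq:drift}
|\E_t\phi_t-d_{i,t}|\le e_t+a^2\alpha_t .
\end{equation}

\emph{Step 3: the drift.} Let $D=\sum_td_{i,t}$. By Lemma \ref{lem:entropy}, the average of $\bar b_{i,t}$ over $t$ is $\tau-(1-\tau)D/N$. Convexity of $\kl$ and \eqref{eq:kl} give
\[
\sum_t\kl(\bar b_{i,t}\|\tau)\ge\frac{D^2}{8(T+|D|)} .
\]
If $|D|>\gamma/4$, the right side is at least $\gamma^2/(128(T+1))$. So this event has probability at most $\theta_i:=128(T+1)K_i/\gamma^2$. Lemma \ref{lem:entropy} gives the stated bound on $\sum_i\theta_i$.

\emph{Step 4: the fluctuation.} Freedman's inequality \cite{freedman} states that a martingale $M$ with $M_0=0$, increments bounded by $c$ in absolute value, and total conditional variance $V$ satisfies
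\[
\Pr[|M_N|\ge s,\ V\le v]\le2\exp\big(-s^2/(2v+2cs/3)\big).
\]
Apply it to $M_N=\sum_t(\phi_t-\E_t\phi_t)$, for which $c=6a$ and $V\le9a^2\sum_t\alpha_t$. The probability that $|M_N|>\gamma/4$ and $\sum_t\alpha_t\le\Theta$ is at most
\[
2\exp\Big(-\frac{\gamma^2}{288a^2\Theta+16a\gamma}\Big)\le2e^{-L}\le\beta .
\]
Here we used $288a^2\Theta L\le\gamma^2/2$ and $16a\gamma L\le\gamma^2/2$, which both follow from Definition \ref{def:small}.

\emph{Step 5: conclusion.} The excluded events have total probability at most $22\beta+\theta_i$. Outside them, $\log\Lambda_i-\log\Lambda'_i=\sum_t\phi_t$. By \eqref{eq:drift}, its absolute value is at most $|M_N|+|D|+\sum_te_t+a^2\Theta$. Each of these four terms is at most $\gamma/4$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:gdp}}\label{app:thm2}
\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:grid} and \ref{lem:adaptive}, both $W(B_i)$ and $W^{-i}(B_i)$ are at most $2\beta+\zeta_i$. For grid search, $\zeta_i$ is the indicator of $i\in I$.

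Split $W$ into components according to the value $j$ of $J$ and, for adaptive search, the history $z_{<j}$. Within a component, the winning transcript has law $\psi P/w$. Here $\psi(y)\in[0,1]$ is the probability that run $j$ wins given its transcript and the history, and $w=\E_P\psi$.

Components with $w<\beta/k$ have total probability at most $\beta$; on them, set $\Lambda'_i=1$. Every other component is a $\kappa$-tilt. On it, draw $\Lambda'_i$ given the winning transcript according to Lemma \ref{lem:coupling}. Let $C_i$ be the event $|\log\Lambda_i-\log\Lambda'_i|>\gamma$. Averaging over components,
\[
\Pr[C_i]\le23\beta+\bar\theta_i,\qquad\sum_i\bar\theta_i\le128(T+1)L/\gamma^2 .
\]
Moreover, $\E(1-e^\eps\Lambda'_i)_+$ and $\E(\Lambda'_i-e^\eps)_+$ are both at most $\delta_B(\eps)$.

Outside $B_i\cup C_i$, the ratio $\rho_i\Lambda_i$ is within a factor $e^{2\gamma}$ of $\Lambda'_i$. Hence
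\begin{align*}
D_i^+(\eps+2\gamma)&\le\delta_B(\eps)+W(B_i)+\Pr[C_i],\\
D_i^-(\eps+2\gamma)&\le e^{2\gamma}\delta_B(\eps)+W^{-i}(B_i)+e^\gamma\E[\Lambda_i;C_i].
\end{align*}
Applying \eqref{eq:tail} to each of the $k$ runs gives
\[
\E[\Lambda_i;C_i]\le\Gamma\Pr[C_i]+k/\kappa\le\Gamma(24\beta+\bar\theta_i).
\]
Since $2+24e<70$, the theorem holds with $\eta_i=\zeta_i+3\Gamma\bar\theta_i$. The sum of these numbers is within the stated budgets.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gdp}]
Take $\beta=1/N$, $\gamma=1/\log N$, and $q$ as in \eqref{eq:Gamma}. Then $\tau=\Theta(N^{-1/2})$, $L=O(\log N)$ and $\Gamma=N^{o(1)}$.

To check small steps, note that $|R^*-1|\le2\tau|\ell-1|$, where $\log\ell=Z/\sigma\pm1/(2\sigma^2)$ and $Z$ is standard normal. Choosing $a=4\tau e^{z/\sigma+1/(2\sigma^2)}$ therefore gives $\Pr[|R^*-1|>a/2]\le2e^{-z^2/2}$. Let $z$ be a sufficiently large constant times $\sqrt{\log N}$. Then the first condition of Definition \ref{def:small} holds. The second holds because $a=N^{-1/2+o(1)}$.

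The budgets are $TN^{o(1)}$ and $kTN^{o(1)}$, respectively. Since $T/n=\Theta(1/(\tau n))$, the average of the $\eta_i$ is at most $N^{-c+o(1)}$. By Markov's inequality, $\eta_i=o(1)$ for a $1-o(1)$ fraction of the records. Finally, every profile satisfies $\delta_i(\eps)\le\delta_i(\eps+2\gamma)+1-e^{-2\gamma}$, and $\delta_B\to\delta_\mu$ uniformly.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
\emph{Part 1.} Work in dimension one, with every gradient equal to $1$ and $k$ identical candidates. Let $S=\sum_{t\ge1}y_t-nT$, where $nT$ is a fixed constant, and use $|S|$ as the score.

On $X$, the variable $S$ has mean $0$ and variance $V=nT(1-\tau)+N$. Removing a record shifts its mean by $-T$. By \eqref{eq:mu}, $N=T^2(e-1)/\mu^2$. As $N\to\infty$, the central limit theorem shows that $S/\sqrt V$ tends to $\mathcal N(0,1)$ on $X$ and to $\mathcal N(-\nu,1)$ on $X^{-i}$, where
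\[
\nu^{-2}=\Big(\frac1{100}+\frac{e-1}{49}\Big)\log k .
\]

Consider the event that the winning run has $S>0$. Its limiting probability on $X$ is $1/2$. On $X^{-i}$ it is $\E[(1+e^{2\nu M_k})^{-1}]$, where $M_k$ is the largest absolute value among $k$ independent $\mathcal N(-\nu,1)$ variables. As $k\to\infty$, $M_k/\sqrt{2\log k}\to1$ in probability, so $2\nu M_k$ tends to a constant larger than $13.3$. Hence
\[
\delta_i(11)\ge\tfrac12-e^{11-13.3}-o(1)>\tfrac13 .
\]
On the other hand, $\delta_B(10)\to\delta_\mu(10)$ as $N\to\infty$. Also, as $k\to\infty$,
\[
k\delta_\mu(10)\le k\,\Phi(-10/\mu+\mu/2)\le e^5k^{-1/49}\to0 .
\]

\emph{Part 2.} Use the same gradients and score, with $\tau=1$ and $\sigma=\sqrt N/\mu$. For every $n$, the normalized statistic is exactly $\mathcal N(0,1)$ on $X$ and $\mathcal N(-\mu,1)$ on $X^{-i}$. The same argument applies, now with $2\mu M_k\to14\sqrt2>13.3$.

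\emph{Part 3.} Let the gradient of $x_i$ be the $i$-th basis vector of $\mathbb R^n$. Sum all $kN$ outputs of all runs. Set $J=1$ if every coordinate of the sum exceeds $kT/2$, and $J=2$ otherwise.

Coordinate $i$ is distributed as $\mathrm{Bin}(kN,\tau)+\mathcal N(0,kN\sigma^2)$ if $x_i$ is present, and as $\mathcal N(0,kN\sigma^2)$ if it is absent. Put $\chi=T^2/(N\sigma^2)$, a positive constant determined by $\mu$ and $\sigma$. Chernoff bounds give
\begin{gather*}
W(J=2)\le n\big(e^{-kT/32}+e^{-k\chi/32}\big),\\
W^{-i}(J=1)\le e^{-k\chi/8}.
\end{gather*}
For a suitable $k=O(\log n)$, it follows that $W(J=1)-e^\eps W^{-i}(J=1)\ge1/2$ for every $i$.
\end{proof}

\end{document}
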